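# A quantum k-medoids iteration with near-optimal query complexity for the Manhattan distance

Claude

*Autonomous unpublished manuscript*

One iteration of the k-medoids algorithm assigns $N$ points in $M$ dimensions to their nearest centres and moves each centre to the medoid of its cluster. For balanced clusters, Li et al. [Phys. Rev. A **107**, 022421 (2023)] perform it in quantum time $\widetilde O(k^{5/2}M\sqrt N/\delta)$, where $\delta$ is the additive error divided by the largest possible Manhattan distance. In the same memory model, for data with entries of polylogarithmic length, we reduce the time to $\widetilde O(kM\sqrt N+k^{3/2}M/\delta)$ and make the error relative in every cluster. The algorithm makes $\widetilde O(M\min\{N,\sqrt{Nk}+k/\delta\})$ queries to the data. It also handles clusters of arbitrary sizes, with $\widetilde O(M\min\{N,\sqrt{Nk/\delta}\})$ queries. We prove that both query bounds are optimal up to polylogarithmic factors, jointly in $N$, $M$, $k$ and $\delta$, when the assignment is exact, $k\ge2$, $N\ge12k$, $M\ge\max\{52,2\lceil\log k\rceil\}$ and $\delta\le1/600$. The running time is within a factor $\widetilde O(\sqrt k)$ of these lower bounds.

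## I. INTRODUCTION

Clustering is a natural test for quantum machine learning, since its basic operations are searching and averaging, and quantum computers accelerate both. The k-medoids method [1] represents each cluster by one of its own points, the medoid, whose average distance to the members of the cluster is smallest. A common heuristic alternates between cluster assignment and centre update.

Aïmeur, Brassard and Gambs [2] applied quantum minimum finding to the centre update. Li et al. [3] obtained a sublinear iteration for the Manhattan distance, with the data in a quantum random access memory (QRAM) [4]. If every cluster has $\Theta(N/k)$ points and the entries have absolute value at most $R$, their algorithm estimates average distances to additive error $\epsilon$ and takes time $\widetilde O(k^{5/2}M^2\sqrt N R/\epsilon)$. The cost of searching and the cost of estimating are multiplied in this bound. It therefore stops being sublinear when $\epsilon$ reaches order $N^{-1/2}$.

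**Result.** We show that the two costs can be added. One quantum estimation produces a classical table from which every candidate in every cluster can be scored. The search then only reads this table.

Throughout, the entries of the data matrix $X$ are $w$-bit integers, which covers fixed-point data after shifting and scaling. A query reads one entry. Logarithms are to base two, and $\widetilde O$ hides factors polynomial in $w$ and $\log(NM/(\delta\eta))$. For a cluster $\mathcal C_j$ of size $n_j$, put

$$S_j(x)=\sum_{s\in\mathcal C_j}\|x-x_s\|_1,\qquad S_j^*=\min_{i\in\mathcal C_j}S_j(x_i).$$

**Theorem 1.** Let $X$ be stored in a QRAM and let $0<\delta,\eta<1/2$. Suppose that $k$ distinct data points are given as centres. Let $\mathcal C_1,\dots,\mathcal C_k$ be their exact nearest-centre clusters under the Manhattan distance, and define

$$Q=\sqrt{N\sum_{j=1}^k\Big(1+\min\Big\{n_j,\frac1{\delta^2n_j}\Big\}\Big)}.\tag{1}$$

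There is a quantum algorithm, not given the sizes $n_j$, that with probability at least $1-\eta$ makes $\widetilde O(MQ)$ queries, runs in time $\widetilde O(\sqrt k\,MQ)$, and outputs $c_j'\in\mathcal C_j$ with

$$S_j(x_{c_j'})\le(1+\delta)S_j^*\qquad\text{for all }j\in[k].\tag{2}$$

It also prepares, to error $\eta$, the superposition of all indices and their cluster labels. We always have $Q=O(\min\{N,\sqrt{Nk/\delta}\})$. If every $n_j=\Omega(N/k)$, then $Q=O(\min\{N,\sqrt{Nk}+k/\delta\})$.

Distances are at most $2MR$, so the choice $\delta=\epsilon/(2MR)$ gives additive error at most $\epsilon$ in the average distance. Under the assumptions of Ref. [3], the time per iteration becomes

$$\widetilde O\big(kM\sqrt N+k^{3/2}M^2R/\epsilon\big).$$

Up to logarithms, this saves a factor $\min\{k^{3/2}/\delta,\,k\sqrt N\}$. For example, with $k$ and $M$ polylogarithmic and $\delta=N^{-1/2}$, the time drops from $\widetilde O(N)$ to $\widetilde O(\sqrt N)$.

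The two query bounds are optimal up to the hidden factors.

**Theorem 2.** Let $k\ge2$, $N\ge12k$, $M\ge\max\{52,2\lceil\log k\rceil\}$ and $0<\delta\le1/600$. Suppose that a quantum algorithm, given $X\in\{0,1\}^{N\times M}$ and $k$ distinct centres, outputs with probability at least $2/3$ indices $c_j'\in\mathcal C_j$ with $S_j(x_{c_j'})/n_j\le S_j^*/n_j+\delta M$ for all $j$. Then it needs

$$\Omega\big(M\min\{N,\sqrt{Nk/\delta}\}\big)$$

queries in the worst case. Under the promise $N/(6k)\le n_j\le3N/k$ for all $j$, it still needs

$$\Omega\big(M\min\{N,\sqrt{Nk}+k/\delta\}\big).$$

For binary data, Eq. (2) implies the additive guarantee in Theorem 2. The lower bounds thus hold for both notions of error.

**TABLE I.** Costs of one iteration, with polylogarithmic factors omitted and $\delta=\epsilon/(2MR)$. The lower bounds hold in the range of Theorem 2, and each is to be capped at $MN$.

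| algorithm | clusters | error | queries | time |
|---|---|---|---|---|
| Aïmeur et al. [2] | balanced | none | $N^{3/2}/\sqrt k$ (distance oracle) | – |
| Li et al. [3] | balanced | additive | at most the time | $k^{5/2}M\sqrt N/\delta$ |
| Theorem 1 | balanced | relative | $M(\sqrt{Nk}+k/\delta)$ | $M(k\sqrt N+k^{3/2}/\delta)$ |
| Theorem 1 | arbitrary | relative | $M\sqrt{Nk/\delta}$ | $kM\sqrt{N/\delta}$ |
| Theorem 2 (lower bound) | balanced | either | $M(\sqrt{Nk}+k/\delta)$ | – |
| Theorem 2 (lower bound) | arbitrary | either | $M\sqrt{Nk/\delta}$ | – |

**Related work.** We know of no faster published quantum algorithm for this iteration than that of Ref. [3], but sampling gives a stronger point of comparison. Indyk [5] approximates a metric medoid by sampling differences of distance sums, and we also work with such differences. Carmel and Krauthgamer [6] show that $O(\delta^{-2}\log M)$ uniform samples suffice for the Manhattan 1-median problem. Combining such samples with quantum search leads to about $M(\sqrt{Nk}+k/\delta^2)$ queries on balanced clusters. Theorem 1 improves the accuracy term quadratically.

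Xue et al. [7] construct Euclidean k-median coresets with $\widetilde O(\sqrt{NkM}/\delta)$ queries to whole points. They also give a multidimensional counting routine, and they prove lower bounds by composing copies of approximate counting [8]. Our lower bound follows that pattern, with new instances that force the choice of a medoid and supply the factor $M$. Quantum k-means iterations [9–11] output averages, so they do not have to search for a data point.

Our estimator is built on Jordan's gradient method [12] and the multivariate mean estimator of Cornelissen, Hamoudi and Jerbi [13]. Marsden et al. [14] showed that its error can be made small in every fixed direction at no polynomial cost in queries. That query guarantee is theirs. What we add is an implementation for sparse vectors whose running time is additive in the dimension and which needs only a classically written QRAM. It uses unbiased phase estimation [15] and the parallel memory access of Beals et al. [16]. We combine it with a sparse, low-dimensional form of the classical embedding of $\ell_1$ into squared $\ell_2$ [17].

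Sec. II recalls the iteration and the algorithm of Li et al. Sec. III presents our algorithm and proves Theorem 1. Sec. IV proves Theorem 2, and Sec. V concludes. The lemmas are proved in the appendices.

## II. REVIEW OF THE k-MEDOIDS ITERATION AND THE ALGORITHM OF LI ET AL.

### A. The k-medoids iteration

Let $x_1,\dots,x_N\in\{0,\dots,2^w-1\}^M$ be the rows of $X$, with $N\ge2$. Write $d(x,y)=\|x-y\|_1$, and write $\|\cdot\|$ for the Euclidean norm. Given distinct centres $x_{c_1},\dots,x_{c_k}$, the label $j(i)$ is the smallest $j$ minimizing $d(x_i,x_{c_j})$, and $\mathcal C_j=\{i:j(i)=j\}$. Each cluster contains its centre.

The update replaces $c_j$ by a minimizer of $S_j(x_i)$ over $i\in\mathcal C_j$. Equal rows have equal labels, so points chosen from different clusters are again distinct. As in Refs. [2, 3], our statements concern one iteration, and not the quality of the clustering at which the heuristic ends.

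The medoid of $n$ explicitly listed points can be found in time $\widetilde O(nM)$. One sorts each coordinate and obtains its contribution to all $n$ distance sums from prefix sums.

### B. The algorithm of Li et al.

The algorithm of Ref. [3] computes labels in superposition and amplifies the part belonging to one cluster. It then runs minimum finding over that cluster. Each of the roughly $\sqrt{N/k}$ search steps performs a new amplitude estimation, with about $1/\delta$ steps, to evaluate an average distance. This is repeated for each of the $k$ clusters. We will take the estimation out of the search and treat all clusters together.

## III. QUANTUM k-MEDOIDS ALGORITHM

We describe the algorithm in Sec. III A and analyze it in Sec. III B.

### A. Algorithm

The data are accessed through

$$\mathbf O_X:|i\rangle|l\rangle|b\rangle\mapsto|i\rangle|l\rangle|b\oplus x_{il}\rangle .$$

As in Ref. [3], the algorithm may also write classical data to a QRAM and read them in superposition, at polylogarithmic cost per word. Time counts these operations, one- and two-qubit gates, and classical steps.

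We need four lemmas. In them, $\beta$ is an error parameter on which the costs depend polylogarithmically.

**Lemma 1** (Labels). After $kM$ queries to store the centres, the map $|i\rangle|0\rangle\mapsto|i\rangle|x_i\rangle|j(i)\rangle$ can be implemented to error $\beta$ with $O(M)$ queries and time $\widetilde O(\sqrt kM)$.

*Proof.* See Appendix A. ∎

The first part of the next lemma is a form of the search for minima of different types [18]. The second is a coarse form of the counting in Ref. [7].

**Lemma 2** (Minima and sizes of all classes). Suppose that a circuit of time $\tau$ gives each $i\in[N]$ a class in $[K]$ and a numerical key. With $\widetilde O(\sqrt{NK})$ calls, time $\widetilde O(K+\tau\sqrt{NK})$ and failure probability $\beta$, one can

(a) find an index of minimum key in every nonempty class;

(b) find for every class, of size $n$ say, a number $\hat n\in[n,64n]$.

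*Proof.* See Appendix A. ∎

**Lemma 3** (Sparse embedding). For $0<\gamma<1$ and any point $z$, there is a map $\phi_z$ into $\mathbb R^{D_0}$, with $D_0=O(Mw/\gamma)$, such that $\|\phi_z(x)\|^2\le d(x,z)$ and

$$0\le d(x,z)+d(y,z)-2\langle\phi_z(x),\phi_z(y)\rangle-d(x,y)\le2\gamma\,d(y,z)\tag{3}$$

for all points $x,y$. The vector $\phi_z(x)$ has $O(Mw)$ nonzero entries. They are dyadic rationals and can be listed in time $\widetilde O(M)$.

*Proof.* See Appendix B. ∎

**Lemma 4** (Summing sparse vectors). Let $v_1,\dots,v_N\in\mathbb R^D$ have entries of polylogarithmic length, and suppose that a circuit of time $\tau$ lists the nonzero entries of $v_i$ on input $i$. Let $V\ge\max\{1,\sum_i\|v_i\|^2\}$ be known. With $\widetilde O(\sqrt{NV})$ calls and time $\widetilde O(D+\tau\sqrt{NV})$, one can compute a classical vector $\hat v$ with the following property. For any fixed set $\mathcal A$ of at most $2N$ vectors, with probability at least $1-\beta$,

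$$\Big|\Big\langle a,\hat v-\sum_iv_i\Big\rangle\Big|\le\|a\|\qquad\text{for all }a\in\mathcal A.\tag{4}$$

The algorithm need not know $\mathcal A$. Here $\widetilde O$ also hides logarithms of $D$, $V$ and $\tau$.

*Proof.* See Appendix C. ∎

Set $\gamma=\delta/100$ and $T=\lceil\frac12\log(2NM2^w)\rceil$. Algorithm 1 summarizes the iteration.

> **Algorithm 1.** One quantum k-medoids iteration.
>
> **Input:** $X$ in a QRAM, centres $c_1,\dots,c_k$, and parameters $\delta,\eta$.
>
> **Step 1. Initialization.** Store the centres, and set the reference points $z_j=x_{c_j}$.
>
> **Step 2. Cluster assignment.** Build the labelling circuit of Lemma 1.
>
> **Step 3. Centre update.** Keeping the clusters fixed, repeat $T$ times:
>
> (3.1) Estimate all $n_j$ and $S_j(z_j)$ to constant factors.
>
> (3.2) Solve the small clusters exactly.
>
> (3.3) Estimate the sums of the embedded points of all large clusters.
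>
> (3.4) In each large cluster, replace $z_j$ by a point of minimum score.
>
> **Output:** the indices $c_j'$ of the final $z_j$, and the label state.

The label state $N^{-1/2}\sum_i|i\rangle|j(i)\rangle$, for the old or the new centres, takes one application of Lemma 1 followed by erasing $x_i$. The stages of Step 3 are as follows.

**(3.1)** Classify each index $i$ by the pair $(j,a)$, where $j=j(i)$ and $a$ is the bit length of $d(x_i,z_j)$. Thus $a=0$ for distance zero, and otherwise $2^{a-1}\le d(x_i,z_j)<2^a$. There are $\widetilde O(k)$ classes. Obtain their size estimates $\hat n_{j,a}$ from Lemma 2(b), and put

$$\hat n_j=\sum_{a\ge0}\hat n_{j,a},\qquad\hat S_j=\sum_{a\ge1}2^a\hat n_{j,a}.$$

Then

$$n_j\le\hat n_j\le64n_j,\qquad S_j(z_j)\le\hat S_j\le128S_j(z_j).\tag{5}$$

If $\hat S_j=0$, then $z_j$ is optimal and we leave it unchanged. Any other cluster is called *small* if $\hat n_j\le1/\delta$, and *large* otherwise. Let $\mathcal L$ be the set of large clusters.

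**(3.2)** List the members of all small clusters by one repeated Grover search (fact F1 in Appendix A). In each small cluster, replace $z_j$ by the exact medoid, computed as in Sec. II A.

**(3.3)** For $j\in\mathcal L$, write $\phi_j=\phi_{z_j}$ and $\mu_j=\sum_{s\in\mathcal C_j}\phi_j(x_s)$. Let $\nu_j$ and $\sigma_j$ be the largest powers of two, with negative exponents allowed, such that

$$\nu_j\le\frac{\gamma\hat n_j}{64},\qquad\sigma_j\le\frac{\gamma\sqrt{\hat n_j\hat S_j}}{128}.\tag{6}$$

Give each large cluster its own block of $D_0+1$ coordinates. For $i\in\mathcal C_j$ with $j\in\mathcal L$, let $v_i$ equal $(1/\nu_j,\ \phi_j(x_i)/\sigma_j)$ in block $j$ and zero elsewhere. For all other $i$, let $v_i=0$. By Lemma 3 and Eq. (5), we may apply Lemma 4 with

$$V=1+\sum_{j\in\mathcal L}\Big(\frac{\hat n_j}{\nu_j^2}+\frac{\hat S_j}{\sigma_j^2}\Big).\tag{7}$$

Write block $j$ of the result as $(\tilde n_j/\nu_j,\ \tilde\mu_j/\sigma_j)$, and store all $\tilde n_j$ and $\tilde\mu_j$ in the QRAM.

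**(3.4)** For $i\in\mathcal C_j$ with $j\in\mathcal L$, define the score

$$g(i)=\tilde n_j\,d(x_i,z_j)-2\langle\phi_j(x_i),\tilde\mu_j\rangle.\tag{8}$$

Give all other indices score zero. Use Lemma 2(a), with the clusters as classes, to find a point of minimum score in every large cluster, and make it the new $z_j$.

### B. Error and complexity analysis

We now prove Theorem 1. Run every subroutine with failure probability a sufficiently small multiple of $\eta/T$. Take the error of each call to the labelling circuit to be $\eta$ divided by a sufficiently large multiple of the number of calls. Errors of unitary circuits add, so we may treat labels as exact and assume that all subroutines succeed. These choices cost polylogarithmic factors.

*Error of one round.* In Lemma 4, take as test vectors the unit vectors of the $|\mathcal L|$ counting coordinates, together with the vectors $\phi_j(x_i)$, for $i\in\mathcal C_j$, placed in block $j$. There are at most $2N$ of them, and they are fixed before Lemma 4 is run. Equations (4)–(6) give, for $j\in\mathcal L$ and $i\in\mathcal C_j$,

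$$|\tilde n_j-n_j|\le\gamma n_j,\qquad|\langle\phi_j(x_i),\tilde\mu_j-\mu_j\rangle|\le\gamma\sqrt{n_jS_j(z_j)\,d(x_i,z_j)}.\tag{9}$$

Summing Eq. (3) over $y=x_s$, $s\in\mathcal C_j$, gives

$$\big|n_jd(x_i,z_j)-2\langle\phi_j(x_i),\mu_j\rangle-\big(S_j(x_i)-S_j(z_j)\big)\big|\le2\gamma S_j(z_j).\tag{10}$$

The triangle inequality gives $n_jd(x_i,z_j)\le S_j(x_i)+S_j(z_j)$. Combining this with Eqs. (9) and (10), and setting $\theta=5\gamma=\delta/20$, we obtain

$$\big|g(i)-\big(S_j(x_i)-S_j(z_j)\big)\big|\le\theta\big(S_j(x_i)+S_j(z_j)\big).\tag{11}$$

Let $z_j'$ be the point selected in (3.4). Its score is at most that of a true medoid, so Eq. (11) implies

$$(1-\theta)\big(S_j(z_j')-S_j^*\big)\le2\theta S_j^*+2\theta S_j(z_j)\le4\theta S_j(z_j).$$

Since $4\theta/(1-\theta)\le\delta/4$,

$$S_j(z_j')\le S_j^*+\frac\delta4S_j(z_j).\tag{12}$$

This also holds for the clusters that are not large, because they are solved exactly.

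*Error after $T$ rounds.* Initially $S_j(z_j)\le NM2^w$. Iterating Eq. (12) yields

$$S_j(x_{c_j'})\le\frac{S_j^*}{1-\delta/4}+\Big(\frac\delta4\Big)^TNM2^w\le\Big(1+\frac\delta3\Big)S_j^*+\frac\delta2.$$

If $S_j^*\ge1$, this proves Eq. (2). Otherwise the integer $S_j^*$ is zero, all points of the cluster coincide, and Eq. (2) is immediate.

*Cost.* Every class, key, vector or score above is computed from one label and $\widetilde O(M)$ further operations. Each evaluation thus takes $O(M)$ queries and time $\tau=\widetilde O(\sqrt kM)$. Stages (3.1) and (3.4) use $\widetilde O(\sqrt{Nk})$ evaluations, and $k\le\sqrt{Nk}\le Q$.

A small cluster has $n_j\le1/\delta$, so the minimum in Eq. (1) equals $n_j$. If the small clusters contain $n$ points in total, then $n\le\sqrt{Nn}\le Q$. Listing them takes $\widetilde O(Q)$ evaluations, and solving them takes time $\widetilde O(MQ)$.

A large cluster has $n_j>1/(64\delta)$, so $1/(\delta^2n_j)$ is at most $64^2$ times the minimum in Eq. (1). Equations (5)–(7) therefore give

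$$NV=O\Big(N+N\sum_{j\in\mathcal L}\frac1{\delta^2n_j}\Big)=O(Q^2).$$

By the Cauchy–Schwarz inequality, $|\mathcal L|^2\le N\sum_{j\in\mathcal L}1/n_j$. Hence $|\mathcal L|/\delta=O(Q)$, and the total dimension is $D=|\mathcal L|(D_0+1)=\widetilde O(MQ)$. Stage (3.3) thus takes $\widetilde O(Q)$ evaluations and time $\widetilde O(\tau Q)$.

There are $T=\widetilde O(1)$ rounds. The total is $\widetilde O(MQ)$ queries and time $\widetilde O(\tau Q)=\widetilde O(\sqrt kMQ)$.

Finally, the minimum in Eq. (1) is at most $n_j$ and at most $1/\delta$. This gives $Q\le\sqrt2N$ and $Q\le\sqrt{2Nk/\delta}$. If every $n_j=\Omega(N/k)$, then $N\sum_j1/(\delta^2n_j)=O(k^2/\delta^2)$, so $Q=O(\sqrt{Nk}+k/\delta)$. This completes the proof of Theorem 1. ∎

The factor $\sqrt k$ in the time comes only from Lemma 1, and it can be removed when $M$ is a fixed constant. In each of the $2^M$ orthants around $x_i$, the distance to a centre is a linear function of that centre plus a constant. Range trees for orthogonal range minima [19], built in time $\widetilde O(k)$ and stored in the QRAM, then return $j(i)$ in polylogarithmic time. For fixed $M$, the iteration therefore takes time $\widetilde O(Q)$.

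## IV. LOWER BOUND

We hide the cluster membership of a row in a majority of $\Theta(M)$ bits, and let the number of hidden members decide the medoid. For odd $m$, a *slot* is an $m$-bit string of weight $(m-1)/2$ or $(m+1)/2$. It is *marked* in the first case.

**Lemma 5.** Consider $h$ groups of $n$ slots. Each group is promised to have $t$ or $t+b$ marked slots, where $t\ge0$, $b\ge1$ and $t+b\le n$. Determining all $h$ counts with probability $2/3$ requires $\Omega\big(hm\sqrt{(n-t)(t+b)}/b\big)$ quantum queries to the bits.

*Proof.* See Appendix D. ∎

*Proof of Theorem 2.* Put $h=\lfloor k/2\rfloor$ and $n=\lfloor N/(3k)\rfloor\ge4$. Let $m$ be the largest odd integer with $52m\le M$, so that $M<156m$. A row consists of four blocks,

$$(\text{code}\mid\text{slot}\mid\text{side}\mid\text{spread}),$$

of lengths $\lceil\log k\rceil$, $m$, $m$ and $24m$, padded with zeros to length $M$. For $q\in[4]$, let $e_q$ be the indicator of the $q$th quarter of the spread block. It is at distance $6m$ from $0$ and at distance $12m$ from the other three indicators.

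Divide the rows into $k$ parts whose sizes differ by at most one, and pair the parts into $h$ groups. Each group has at least $6n$ and at most $3N/k$ rows. Group $g$ has its own code, also written $g$, and two centres at fixed positions:

$$a_g=(g\mid0^m\mid0^m\mid e_1),\qquad b_g=(g\mid1^m\mid0^m\mid e_1).$$

If $k$ is odd, the remaining part consists of copies of one further centre, which is like $a_g$ but has a new code.

All centres agree in the last two blocks. A row of group $g$ is therefore assigned to $a_g$ if its slot block has weight below $m/2$, and to $b_g$ otherwise.

For an integer $1\le r\le n/4$, each group contains $r$ copies of each of the four rows $(g\mid0^m\mid0^m\mid e_q)$. Call these the *ballast* rows. One of them is $a_g$. We now add rows in two different ways, and fill the rest of the group with copies of $b_g$. At most $4r+4n+2<6n$ rows are used before filling. In both constructions, a query to $X$ can be simulated with $O(1)$ queries to the slots.

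*Search instances.* Take $r=\lfloor n/4\rfloor$. For each of the $n$ slots $y$ of group $g$, add the row $(g\mid y\mid0^m\mid0)$. Promise that zero or one slot in the group is marked.

If no slot is marked, the cluster of $a_g$ contains only ballast rows. If one is marked, its row joins that cluster and has distance sum at most $4r(6m+m/2)=26rm$. Every ballast row has distance sum at least $3r\cdot12m=36rm$. The average distances then differ by at least

$$\frac{10rm}{4r+1}\ge2m>\delta M,$$

so the algorithm must return the marked row. Its output thus reveals the count in every group. Lemma 5, with $t=0$ and $b=1$, gives the bound

$$\Omega(hm\sqrt n)=\Omega(M\sqrt{Nk}).\tag{13}$$

*Counting instances.* Put $\Delta=\lceil600\delta r\rceil\le r$. For each slot $y$ of group $g$, add the four rows $(g\mid y\mid1^m\mid e_q)$, $q\in[4]$. Also add

$$p_0=(g\mid0^m\mid0^m\mid0),\qquad p_1=(g\mid0^m\mid1^m\mid0).$$

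Promise that the number $f$ of marked slots in the group is $r-\Delta$ or $r+\Delta$.

The cluster of $a_g$ consists of $p_0$, $p_1$ and $r+f$ quadruples, so it has at most $14r$ rows. Write $S$ for its distance sum. Each row of a quadruple has $S\ge36(r+f)m+12m$, from the spread block alone. Each of $p_0,p_1$ has $S\le32(r+f)m+m$. These two rows differ only in the side block, and

$$S(p_0)-S(p_1)=4(f-r)m=\pm4\Delta m.$$

The better of $p_0,p_1$ therefore beats every other member of the cluster, in average distance, by at least

$$\frac{4\Delta m}{14r}>171\,\delta m>\delta M.$$

The algorithm must return this row, which reveals $f$. Lemma 5, with $t=r-\Delta$ and $b=2\Delta$, gives the bound

$$\Omega\Big(\frac{kM\sqrt{nr}}{1+\delta r}\Big).\tag{14}$$

Choosing $r=\min\{\lfloor n/4\rfloor,\lfloor1/\delta\rfloor\}$ in Eq. (14) gives $\Omega(M\min\{N,\sqrt{Nk/\delta}\})$, which is the first claim.

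Choosing $r=\lfloor n/4\rfloor$ gives $\Omega(M\min\{N,k/\delta\})$. For this $r$, every cluster in both constructions has at least $4r\ge N/(6k)$ and at most $3N/k$ rows. Together with Eq. (13), this proves the second claim. ∎

## V. CONCLUSION

For the Manhattan distance with exact assignment, and in the range of Theorem 2, we have determined the quantum query complexity of a k-medoids iteration up to polylogarithmic factors. It is $M\min\{N,\sqrt{Nk}+k/\delta\}$ for balanced clusters and $M\min\{N,\sqrt{Nk/\delta}\}$ for arbitrary ones. The exponent $1/2$ of $N$ in Ref. [3] is therefore optimal at constant accuracy, whereas the product of the search cost and the estimation cost was avoidable.

Our running time is also near-optimal in that range when $k$ is polylogarithmic or $M$ is fixed. When both grow, a factor $\sqrt k$ remains between it and the lower bound, and we do not know whether it can be removed. The lower bound uses exact assignment, so approximate labels might permit a smaller dependence on $M$.

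## Appendix A: Standard tools and proofs of Lemmas 1 and 2

We use the following published results.

**F1** (Search [20]). If $m\ge1$ of $N$ indices are marked, a uniformly random marked index can be found with $O(\sqrt{N/m})$ expected calls, without knowing $m$. Repeat this while excluding the indices already found, which are kept in a search tree in the QRAM, and stop when a search fails for $O(\sqrt N\log(N/\beta))$ calls. Except with probability $\beta$, this lists a uniformly random set of $\min\{r,m\}$ marked indices with $\widetilde O(\sqrt{N(1+\min\{r,m\})})$ calls, for any chosen $r$.

**F2** (Minimum finding [21]). The minimum of $k$ values is found with probability at least $1/2$ using $O(\sqrt k)$ evaluations.

**F3** (Counting [22]). With $O(t)$ calls one obtains $\tilde m\in[0,N]$ such that $|\tilde m-m|\le2\pi\sqrt{mN}/t+\pi^2N/t^2$, with probability at least $8/\pi^2$.

**F4** (Fixed-point search [23]). Given $0<m_0\le m$, a unitary with $O(\sqrt{N/m_0}\log(1/\beta))$ calls prepares the uniform superposition of the marked indices, up to a phase and error $\beta$.

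**F5** (Hamiltonian simulation [24], for a $1\times1$ Hamiltonian). Let $W$ act on $a$ qubits, with $|\langle0|W|0\rangle-\lambda|\le\beta^2/4$ for some $\lambda\in[-1,1]$, and let $0<t\le1$. There is a circuit, independent of $W$ and $\lambda$, that maps $|0\rangle$ to within $\beta$ of $e^{\mathrm it\lambda}|0\rangle$. It uses $O(\log(1/\beta))$ possibly controlled calls to $W$ and $W^\dagger$, and $O(a\log(1/\beta))$ other gates.

*Proof of Lemma 1.* Read $x_i$ into a register with $M$ queries. Apply F2 to the pairs $(d(x_i,x_{c_j}),j)$ in lexicographic order. Each evaluation reads the stored centres, takes time $\widetilde O(M)$, and makes no query to $X$. Run $O(\log(1/\beta))$ copies with measurements deferred and keep the best result, so that it is wrong with probability at most $\beta^2/4$. Copy this result and undo the search. The error is at most $\beta$ for each $i$. Since the circuit is controlled on $i$, the same bound holds on superpositions. ∎

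*Proof of Lemma 2.* (a) Make the keys distinct by appending the index. Store the best key seen so far in each class, initially $+\infty$. Call an index *live* if its key is smaller than the stored key of its class.

Suppose that $m$ indices are live. In one round, use F1 to list $\min\{4K,m\}$ of them, and update the stored keys. If $m\le4K$, none remains live. Otherwise, the live index of rank $q$ in its class survives only if none of the first $q$ was listed. This has probability at most $(1-q/m)^{4K}$. The expected number of survivors is therefore at most

$$K\sum_{q=1}^m(1-q/m)^{4K}\le\frac{Km}{4K+1}\le\frac m4.$$

By Markov's inequality, after $O(\log(N/\beta))$ rounds no index is live, except with probability $\beta/2$. Each round takes $\widetilde O(\sqrt{NK})$ calls.

(b) We use the hashing idea of Ref. [25]. Take a prime $p\in[N,2N]$ and a random affine map modulo $p$. This gives pairwise independent keys, uniform in $\{1,\dots,p\}$. Apply part (a). Empty classes are recognized and receive $\hat n=0$. For a class of size $n\ge1$ with minimum key $Z$, put $\hat n=8p/Z$.

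A union bound gives $\Pr[Z<p/(8n)]\le1/8$. The event $Z>8p/n$ is impossible for $n\le8$. For $n>8$, the number of keys at most $8p/n$ has mean at least $8-n/p\ge7$ and variance at most its mean. Chebyshev's inequality gives $\Pr[Z>8p/n]\le1/7$. Hence $\hat n\in[n,64n]$ with probability greater than $0.7$. Take medians over $O(\log(K/\beta))$ repetitions. ∎

## Appendix B: Proof of Lemma 3

For each of the $2M$ pairs $\alpha=(l,\pm)$, put $a_\alpha(x)=\max\{\pm(x_l-z_l),0\}$. Then $d(x,z)=\sum_\alpha a_\alpha(x)$, and

$$d(x,y)=\sum_\alpha|a_\alpha(x)-a_\alpha(y)|=d(x,z)+d(y,z)-2\sum_\alpha\min\{a_\alpha(x),a_\alpha(y)\}.\tag{B1}$$

Let $p=\lceil\log(1/\gamma)\rceil+1$. For an integer $0\le a<2^w$, obtain $\bar a$ by keeping its $p$ most significant bits and setting the rest to zero. Then $(1-\gamma)a\le\bar a\le a$.

Let $\psi(a)$ be the coefficient vector of the indicator of $[0,\bar a)$ in the orthonormal Haar basis on $[0,2^w)$. Parseval's identity gives

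$$\langle\psi(a),\psi(b)\rangle=\min\{\bar a,\bar b\}\in\big[(1-\gamma)\min\{a,b\},\ \min\{a,b\}\big].\tag{B2}$$

The constant function has coefficient $2^{-w/2}\bar a$. For $1\le h\le w$, the Haar function of the interval $[t2^h,(t+1)2^h)$ has coefficient

$$2^{-h/2}\min\{\bar a-t2^h,\ (t+1)2^h-\bar a\}$$

if $\bar a$ is interior to the interval, and zero otherwise. So at most one coefficient is nonzero at each level $h$.

If a coefficient at level $h$ is nonzero, then $2^h$ does not divide $\bar a$. Since $\bar a$ has at most $p$ significant bits, this forces $\bar a<2^{h+p}$, and hence $t<2^p$. Only $1+w2^p=O(w/\gamma)$ coordinates are ever used, and we discard the others.

To make the entries dyadic, replace each coordinate of the form $2^{-h/2}c$ with $h$ odd, including the constant coordinate when $w$ is odd, by two coordinates equal to $2^{-(h+1)/2}c$. Inner products are unchanged.

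Let $\phi_z(x)$ be the concatenation of the vectors $\psi(a_\alpha(x))$. The norm bound follows from Eq. (B2). Equation (3) follows from Eqs. (B1) and (B2), because $\sum_\alpha\min\{a_\alpha(x),a_\alpha(y)\}\le d(y,z)$. The explicit coefficients give the claims on sparsity and time. ∎

## Appendix C: Proof of Lemma 4

It suffices to prove Eq. (4) with right-hand side $\Lambda\|a\|$, where $\Lambda$ is a power of two that is polylogarithmic in $N/\beta$ and depends on nothing else. We can then apply that algorithm to the vectors $\Lambda v_i$, with bound $\Lambda^2V$, and divide its output by $\Lambda$.

**(i) Splitting by norm.** At most $\min\{N,V\}\le\sqrt{NV}$ vectors have norm greater than one. List them by F1 and add them exactly. The vectors of norm at most $2^{-J}$, where $J=\lceil\log N\rceil$, have a sum of norm at most one, and we ignore them. The rest lie in the $J$ sets

$$I=\{i:\rho/2<\|v_i\|\le\rho\},\qquad\rho=1,\tfrac12,\dots,2^{1-J}.$$

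We treat each set separately, with failure probability $O(\beta_1)$, where $\beta_1$ is a small constant multiple of $\beta/J$.

Fix $I$ and let $m=|I|$, so that $m\rho^2\le4V$. Use F3 with $t=\lceil8\pi\sqrt{NV}\rceil$ and take a median of repetitions. Except with probability $\beta_1$, this gives $|\tilde m-m|\le1/\rho$.

If $\tilde m\le2/\rho$, the sum over $I$ has norm at most $3$, and we estimate it by zero. Otherwise $m\ge\tilde m/2$, and we estimate

$$y=\frac{\tilde m}m\sum_{i\in I}v_i.$$

This vector is within Euclidean distance one of the sum over $I$, and its coordinates satisfy $|y_e|\le N$.

The procedure in (ii)–(iv) will be repeated an odd number $r=O(\log(D/\beta_1))$ of times. Put $\beta_2=\beta_1/r$.

**(ii) Writing $y$ into phases.** Let $B$ be the least power of two that is at least $\max\{4(N+1),D/\beta_2\}$. Prepare the uniform superposition of all $b\in\{0,\dots,B-1\}^D$, and put

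$$u_e=\frac{b_e-(B-1)/2}B.$$

For uniform $b$, the $u_e$ are independent, have mean zero, and lie in $[-1/2,1/2]$. Let $L=\lceil\sqrt{\ln(2N/\beta_2^2)}\rceil$. By Hoeffding's inequality and a union bound, all but a fraction $\beta_2^2$ of the $b$ satisfy

$$|\langle u,v_i\rangle|\le\rho L\qquad\text{for all }i\in I.\tag{C1}$$

Let $f_i(b)$ be $\langle u,v_i\rangle/(\rho L)$ clipped to $[-1,1]$. Define a unitary $W$, controlled on $b$, as follows:

1. Prepare the uniform superposition over $I$ by F4, with $m_0=\tilde m/2$.
2. List the nonzero entries of $v_i$, and look up $b_e$ at their positions.
3. Rotate a fresh qubit to $f_i(b)|0\rangle+\sqrt{1-f_i(b)^2}\,|1\rangle$.
4. Undo the arithmetic, the lookups, the listing and the preparation.

For fixed $b$, the entry $\langle0|W|0\rangle$ approximates

$$\lambda(b)=\frac1m\sum_{i\in I}f_i(b),$$

with an overhead polylogarithmic in the inverse error. One use of $W$ takes $\widetilde O(\sqrt{N/\tilde m})$ calls and two batches of at most $\tau$ lookups. It needs $\widetilde O(\tau)$ qubits besides $b$.

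Let $P=\lceil2\pi\tilde m\rho L\rceil$. Apply $P$ copies of the circuit F5, each with its own workspace, with $t=2\pi\tilde m\rho L/P$ and error $\beta_2/P$. To within $\beta_2$, they multiply $|b\rangle$ by $\exp(2\pi\mathrm i\,\tilde m\rho L\lambda(b))$. Whenever Eq. (C1) holds, this phase equals $\exp(2\pi\mathrm i\langle u,y\rangle)$. Up to a global phase, the resulting state is thus within $3\beta_2$ of

$$\bigotimes_{e=1}^D\frac1{\sqrt B}\sum_{b_e=0}^{B-1}e^{2\pi\mathrm i\,b_ey_e/B}|b_e\rangle.\tag{C2}$$

Since $\tilde m\rho>2$, we have $P=\widetilde O(\tilde m\rho)$. Since $\tilde m\le2m$, the total number of calls is

$$\widetilde O\big(P\sqrt{N/\tilde m}\big)=\widetilde O\big(\rho\sqrt{N\tilde m}\big)=\widetilde O(\sqrt{NV}).$$

Also $P=\widetilde O(\sqrt{NV})$, because $\tilde m\le N$.

**(iii) Implementing the lookups.** The table $b$ is in superposition, so the QRAM cannot perform these lookups. However, the $P$ copies use $b$ only as a control and otherwise act on disjoint registers. Operations of different copies therefore commute, and we may run the copies in lockstep. All lookups then occur in polylogarithmically many batches, each with at most $P\tau$ requests.

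As in Ref. [16], one batch can be answered by a Boolean circuit of size $\widetilde O(D+P\tau)$. Sort the $D$ table records and the requests together by address, using Batcher's network [26] and placing each table record before the requests for it. In one pass, copy each table value forward to the requests that follow it. Then sort the records back by their original positions.

Compute this circuit reversibly, XOR its answers into the target registers, and uncompute. The total time for (ii) is then $\widetilde O(D+\tau\sqrt{NV})$.

**(iv) Reading the phases with symmetric errors.** We use random shifts, as in Ref. [15]. For each $e$, draw $\xi_e$ independently and uniformly from $[0,1)$. Apply the phase $e^{2\pi\mathrm i\,b_e\xi_e/B}$ and the inverse Fourier transform to register $e$. Measure an outcome $o_e\in\{-B/2,\dots,B/2-1\}$, and return $o_e-\xi_e$. This takes time $\widetilde O(D)$.

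On the state (C2), the errors $o_e-\xi_e-y_e$ are independent. Given $\xi_e$, the outcome $o_e$ has probability $F(o_e-\xi_e-y_e)$, where

$$F(x)=\frac{\sin^2(\pi x)}{B^2\sin^2(\pi x/B)}.$$

Each error therefore has density $F$ on an interval of length $B$. This interval contains $[-B/4,B/4]$, because $|y_e|\le N$.

The function $F$ is even and $B$-periodic, and $F(x)\le1/(4x^2)$ for $|x|\le B/2$. Thus each error is within total variation distance $2/B$ of the symmetric law with density $F$ on $[-B/2,B/2]$. That law gives probability at most $1/4$ to $|x|>2$.

Take coordinatewise medians over the $r$ repetitions. At a total variation cost of $O(r(\beta_2+D/B))=O(\beta_1)$, we may assume that all errors follow the symmetric law independently. The errors $\zeta_e$ of the medians are then independent and symmetric. By Chernoff's bound, all of them lie in $[-2,2]$ except with probability $\beta_1$.

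Conditioned on that event, they remain independent and symmetric. Hoeffding's inequality gives

$$\Pr\big[|\langle a,\zeta\rangle|>\kappa\|a\|\big]\le2e^{-\kappa^2/8}.$$

With $\kappa=\sqrt{8\ln(4N/\beta_1)}$, a union bound covers all $a\in\mathcal A$, except with probability $\beta_1$.

In an implementation, round each $\xi_e$ down to a multiple of a power of two that is at most $\beta_2/D$. This changes each state by $O(\beta_2)$. For fixed outcomes, it changes the vector of medians by at most one in Euclidean norm.

Each set $I$ thus contributes an error of at most $(3+\kappa)\|a\|$. Adding the estimates gives a total error of at most $(1+J(3+\kappa))\|a\|$, with failure probability $O(J\beta_1)\le\beta$. Rounding this factor up to a power of two gives the required $\Lambda$. ∎

## Appendix D: Proof of Lemma 5

We use the adversary method in its spectral form [27, 28]. Let $\Gamma$ be a nonzero, nonnegative symmetric matrix, indexed by the promised inputs, which vanishes on pairs with the same answer. Let $\Gamma^{(\ell)}$ retain only the entries whose two inputs differ in bit $\ell$. Then bounded-error quantum algorithms need $\Omega(\|\Gamma\|/\max_\ell\|\Gamma^{(\ell)}\|)$ queries, where $\|\cdot\|$ now denotes the operator norm.

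First consider one group, and put $s=(m+1)/2$. An unmarked slot has $s$ ones, and a marked slot has $s$ zeros. Join an input with $t$ marked slots to every input obtained by choosing $b$ unmarked slots and changing a one to a zero in each. This bipartite graph is regular on each side, with degrees

$$d_0=\binom{n-t}{b}s^b,\qquad d_1=\binom{t+b}{b}s^b.$$

Its adjacency matrix $\Gamma_1$ has norm $\sqrt{d_0d_1}$. If we keep only the edges that change a given bit, the degrees are at most $d_0b/((n-t)s)$ and $d_1b/((t+b)s)$. Hence

$$\|\Gamma_1^{(\ell)}\|\le\frac{b\sqrt{d_0d_1}}{s\sqrt{(n-t)(t+b)}}.$$

For $h$ groups, let $\Gamma$ be the sum of the $h$ operators that act as $\Gamma_1$ on one group and as the identity on the others. It connects only inputs with different lists of counts, and $\|\Gamma\|=h\|\Gamma_1\|$. Each bit belongs to a single group, so $\|\Gamma^{(\ell)}\|=\|\Gamma_1^{(\ell)}\|$. The ratio of the two norms is at least $hs\sqrt{(n-t)(t+b)}/b$, as required. ∎

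---

[1] L. Kaufman and P. J. Rousseeuw, in *Statistical Data Analysis Based on the L1-Norm and Related Methods* (1987).

[2] E. Aïmeur, G. Brassard, and S. Gambs, Machine Learning **90**, 261 (2013).

[3] Y.-M. Li, H.-L. Liu, S.-J. Pan, S.-J. Qin, F. Gao, D.-X. Sun, and Q.-Y. Wen, Phys. Rev. A **107**, 022421 (2023).

[4] V. Giovannetti, S. Lloyd, and L. Maccone, Phys. Rev. Lett. **100**, 160501 (2008).

[5] P. Indyk, in *Proc. 31st STOC* (1999), p. 428.

[6] A. Carmel and R. Krauthgamer, arXiv:2509.22189 (2025).

[7] Y. Xue, X. Chen, T. Li, and S. H.-C. Jiang, in *Proc. 40th ICML* (2023), arXiv:2306.02826.

[8] A. Nayak and F. Wu, in *Proc. 31st STOC* (1999).

[9] I. Kerenidis, J. Landman, A. Luongo, and A. Prakash, in *Advances in Neural Information Processing Systems*, Vol. 32 (2019).

[10] A. Cornelissen, J. F. Doriguello, A. Luongo, and E. Tang, arXiv:2308.09701.

[11] T. Chen et al., arXiv:2504.20982 (2025).

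[12] S. P. Jordan, Phys. Rev. Lett. **95**, 050501 (2005).

[13] A. Cornelissen, Y. Hamoudi, and S. Jerbi, in *Proc. 54th STOC* (2022), arXiv:2111.09787.

[14] A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang, arXiv:2510.20745 (2025).

[15] J. van Apeldoorn, A. Cornelissen, A. Gilyén, and G. Nannicini, in *Proc. SODA* (2023), arXiv:2207.08800.

[16] R. Beals et al., Proc. R. Soc. A **469**, 20120686 (2013).

[17] M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics* (Springer, 1997).

[18] C. Dürr, M. Heiligman, P. Høyer, and M. Mhalla, SIAM J. Comput. **35**, 1310 (2006).

[19] H. N. Gabow, J. L. Bentley, and R. E. Tarjan, in *Proc. 16th STOC* (1984).

[20] M. Boyer, G. Brassard, P. Høyer, and A. Tapp, Fortschr. Phys. **46**, 493 (1998).

[21] C. Dürr and P. Høyer, arXiv:quant-ph/9607014 (1996).

[22] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, Contemp. Math. **305**, 53 (2002).

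[23] T. J. Yoder, G. H. Low, and I. L. Chuang, Phys. Rev. Lett. **113**, 210501 (2014).

[24] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, in *Proc. 51st STOC* (2019), arXiv:1806.01838.

[25] N. Alon, Y. Matias, and M. Szegedy, J. Comput. Syst. Sci. **58**, 137 (1999).

[26] K. E. Batcher, in *Proc. AFIPS Spring Joint Computer Conference* (1968).

[27] A. Ambainis, J. Comput. Syst. Sci. **64**, 750 (2002).

[28] H. Barnum, M. Saks, and M. Szegedy, in *Proc. 18th IEEE Conference on Computational Complexity* (2003).
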